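# Exact Robust Regression in the Time of One Least-Squares Solve via Certified Corruption Peeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust least-squares regression (*RLSR*) asks for the coefficients of a linear model after an adversary has altered some responses. Zhang, Lei, Zhao, Boedihardjo and Lu obtain accuracy $\epsilon$, without knowing the corruption ratio, from $O(\log(\|u\|_2/\epsilon))$ least-squares solves, where $u$ is the corruption vector. This article gives a randomized algorithm that recovers the $p$ coefficients *exactly* in $\tilde O(\mathrm{nnz}(X)+p^\omega)$ arithmetic operations. The count does not depend on the number or the sizes of the corruptions. Up to logarithms, it equals the best known cost of solving the uncorrupted system. The algorithm works whenever least absolute deviations regression tolerates the corrupted set with a constant margin, a hypothesis weaker than theirs. We also prove that no deterministic reweighting method improves on geometric convergence during its first $p-1$ solves, and we extend the algorithm to dense noise.

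**Key Words and Phrases:** Robust regression, adversarial data corruption, exact recovery, input-sparsity time, multiplicative weights

## 1 INTRODUCTION

A few wrong responses can move a least-squares fit arbitrarily far. Robust methods repair this by fitting many times and discarding or downweighting suspicious samples between fits. We ask whether robustness has to cost more than a single fit.

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ and $y=X^T\beta^*+u+\varepsilon$, where $u$ is a sparse adversarial vector and $\varepsilon$ is dense noise. The main theorem of Zhang et al. [28, Theorem 5.4] treats $\varepsilon=0$. It states that, under Subset Strong Convexity (*SSC*) and Subset Strong Smoothness (*SSS*), their algorithm *RHCT* reaches accuracy $\epsilon$ after $O(\log(\|u\|_2/\epsilon))$ least-squares solves.

Three obstacles stand between this guarantee and exact recovery at the price of one solve. (1) *Corruptions on many scales.* Large corruptions hide small ones, and every corrupted sample may have its own scale. (2) *Deleting safely.* Without the corruption ratio, it is unclear how many samples to discard, and discarding clean samples can destroy identifiability. (3) *The cost per scale.* Even after reducing to about $p$ samples, one dense matrix-vector product per scale adds up to order $p^3$.

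We overcome them with Robust regression via Certified Corruption Peeling (*RCCP*). The contributions are as follows.

— *Exact recovery in least-squares time.* RCCP returns $\beta^*$ after $\tilde O(\mathrm{nnz}(X)+p^\omega)$ operations and reads $O(p\log p)$ responses (Theorem 5.9).

— *A weaker hypothesis.* A constant margin in the $\ell_1$ null-space condition for the corrupted set suffices. This covers every SSS/SSC ratio bounded below $1$, whereas [28] needs a ratio below $\sqrt2-1$. It also covers Gaussian designs with any fixed corruption ratio below $0.239$.

— *An amortized analysis over all scales.* One scale may need many random linear measurements, but all scales together need only $\tilde O(p)$ (Lemmas 5.5 and 5.8).

— *A lower bound for reweighting.* Any deterministic method that accesses $X$ only through weighted least-squares fits can be forced to have error at least $c^t$ after $t<p$ fits, for a constant $c>0$ (Theorem 6.1).

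Section 2 discusses earlier work and Section 3 states the problem. Section 4 describes RCCP, and Section 5 analyzes it. Section 6 proves the lower bound and Section 7 concludes. Dense noise is treated in Appendix A.

## 2 RELATED WORK

We review recovery guarantees first, and then the algorithmic tools that we use.

### 2.1 Robust Regression Models

Bhatia et al. [4] introduced SSC and SSS and proved geometric convergence of hard thresholding, given a bound on the corruption ratio. Zhang et al. [28] removed that input. Iteratively reweighted least squares also converges geometrically [21, 23]. The superlinear rate of Peng et al. [23] begins only within a radius proportional to the smallest corruption.

Least absolute deviations (*LAD*) regression recovers $\beta^*$ under a null-space condition [8, 17]. For Gaussian designs with $n=O(p)$, the condition holds up to a corruption ratio of about $0.239$ [16, 18]. Its validity for SSS/SSC ratios below $1$ can be deduced from Cai and Zhang [7]. These thresholds are known, and our contribution is the cost of exact recovery under them.

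Greedy methods terminate after a number of iterations that is independent of magnitudes. Under restricted isometry, they find a $k$-sparse vector with $O(k)$ least-squares solves [5, 14]. Here $k$ is the number of corruptions and may be proportional to $n$. Xu et al. [27] prove finite termination under outliers for Gaussian designs and sparse signals whose nonzero entries have comparable size.

### 2.2 Fast and Exact Optimization

Lewis-weight sampling [12] reduces LAD to $\tilde O(p)$ samples without inspecting the responses [9, 22]. Combined with the fastest linear programming solvers [11, 29], it costs about $\mathrm{nnz}(X)+p^{\omega+o(1)}\log(1/\epsilon)$ for relative accuracy $\epsilon$. This is essentially our bound when $\epsilon$ is inverse polynomial, but it gives no uniform bound for exact recovery. Exact methods in the framework of Tardos [13, 25] call an approximate solver polynomially many times, and the recent strongly polynomial bound [30] has exponent $50$. We know of no earlier accuracy-independent bound for RLSR that is close to the cost of one solve.

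Several of our ingredients are borrowed. Fixing variables from an approximate solution is Tardos's idea. Our inner routine is exponentiated gradient [20], restarted on shrinking balls as in [1, 19]. Our generator of measurements combines recursive block elimination [6] with sketched regression [24]. Discrepancy algorithms face a similar task of sampling directions that vanish on adaptively chosen coordinates [2, 15]. Lemma 5.5 uses a random-sign argument of the kind familiar from Banach space factorization theory.

## 3 PROBLEM FORMULATION

We assume that $X$ has rank $p$ and no zero column. Let $V=\{X^T\beta:\beta\in\mathbb R^p\}$, and let $O\supseteq\mathrm{supp}(u)$ be an unknown set with complement $\bar O$. The adversary knows $X$, $\beta^*$ and $\varepsilon$, but not the random choices of the algorithm.

We count real arithmetic operations, square roots, comparisons and random draws. We make no claim about bit complexity. The number of nonzero entries of $X$ is $\mathrm{nnz}(X)$. We fix $\omega>2$ such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. Inversion and Cholesky factorization then have the same cost by block recursion [6]. The notation $\tilde O$ hides powers of $\log(n/\delta)$, with $\delta$ defined below. We write $\mathbb R^S$ for the vectors supported on $S$, and $e_i$ for the standard basis vectors.

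**Definition 3.1 (SSC and SSS constants [4]).** For $1\le k\le n$, let
$$\zeta_k=\min_{|A|=k}\lambda_{\min}(X_AX_A^T),\qquad \kappa_k=\max_{|A|=k}\lambda_{\max}(X_AX_A^T).$$

**Definition 3.2 (Margin).** The pair $(X,O)$ has margin $\delta\in(0,1]$ if
$$\|v_{\bar O}\|_1-\|v_O\|_1\ge\delta\|v\|_1\qquad\text{for all }v\in V.\tag{1}$$

Equivalently, $(1+\delta)\|v_O\|_1\le(1-\delta)\|v_{\bar O}\|_1$. LAD recovers $\beta^*$ for every $u\in\mathbb R^O$ exactly when the left side of (1) is positive for all nonzero $v\in V$ [17, Theorem 4.4]. So (1) is the quantitative form of the condition that LAD itself needs. RCCP receives $X$, $y$ and $\delta$. Under the hypothesis of [28], the fixed value $\delta=1/6$ is valid, as shown after Lemma 5.1.

## 4 PROPOSED METHODOLOGY

RCCP has three stages. It draws $m=\tilde O(p/\delta^2)$ rescaled samples by Lewis weights (Lemma 5.2). It deletes the corrupted ones among them by Algorithm 2. It then returns the least-squares fit to the rest.

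In this section and in Lemmas 5.3–5.8, the symbols $X,y,O,V,\delta$ refer to the sampled instance, so vectors lie in $\mathbb R^m$. Table 1 collects the notation. There $C_1,C_2\ge1$ are absolute constants.

**Table 1. Math Notations**

| Notation | Meaning |
|---|---|
| $w$, $\nu$ | $w=y-X^T\beta^*$ and $\nu=\lVert w_{\bar O}\rVert_1$, so $\nu=0$ without dense noise |
| $S$ | the samples deleted so far |
| $z^*$ | $w$ with its entries in $S$ set to zero |
| $N_S(z)$ | Euclidean distance from $z$ to $V+\mathbb R^S$ |
| $M$ | orthogonal projector onto $V^\perp$ |
| $L$, $K$ | $\lceil C_1\ln(2m/\delta)\rceil$ and $\lceil\sqrt{8\ln(32m)}\rceil$ |
| $Q$ | least power of two that is at least $1000Km/\delta$ |
| $D$ | least power of two that is at least $C_2mL^4/\delta^4$ |

### 4.1 Robust Regression via Certified Corruption Peeling

The peeling stage sees the design only through random parity checks.

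**Definition 4.1 (Check).** A check is a random vector $g$ with $g\perp V+\mathbb R^S$ and $\|g\|_\infty\le K$ such that, conditionally on the past,
$$\Pr\big[|\langle g,z\rangle|\ge N_S(z)/2\big]\ge1/8\qquad\text{for every }z\in\mathbb R^m.$$

Since $y-z^*\in V+\mathbb R^S$, a check reveals the measurement $\langle g,y\rangle=\langle g,z^*\rangle$ of the remaining corruption. Define $\mathrm{Size}(z)$ as twice the largest value of $|\langle g,z-y\rangle|$ over $8L$ fresh checks.

Algorithm 1 approximately minimizes the $\ell_1$ norm, plus a penalty for violated checks, over an $\ell_1$ ball around $z$. Each round takes $O(m)$ operations.

> **ALGORITHM 1: Descend$(z,\tau,\Lambda)$**, for $z_S=0$, $\tau>0$, $\Lambda\ge1$
>
> 1. Set $T=\lceil(64\Lambda K/\delta)^2L\rceil$ and $\eta=\sqrt{L/T}$. Give weight $1$ to each point $z\pm\tau e_i$ with $i\notin S$.
> 2. For $t=1,\dots,T$:
>    - Let $z_t$ be the weighted mean of the points, and draw a check $g_t$.
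>    - Let $f_t(x)=\|x\|_1+\Lambda|\langle g_t,x-y\rangle|$ and $a_t=\mathrm{sign}(z_t)+\Lambda\,\mathrm{sign}(\langle g_t,z_t-y\rangle)\,g_t$.
>    - Multiply the weight of $z\pm\tau e_i$ by $1\mp\eta a_{t,i}/(2\Lambda K)$.
> 3. Return the point $\bar z=\frac1T\sum_tz_t$ and the value $F=\frac1T\sum_tf_t(z_t)$.

Algorithm 2 works in phases. A phase measures the scale of the remaining corruption and estimates its largest entries. The penalty $\Lambda$, and with it the number of checks, increases until a test certifies the estimate.

> **ALGORITHM 2: Certified Corruption Peeling**
>
> Start with $S=\emptyset$ and repeat the following phase. Stop if more than $D$ checks and deletions are requested in total.
>
> 1. Set $\sigma=\mathrm{Size}(0)$. If $\sigma=0$, stop. Otherwise set $\theta=\sigma/Q$.
> 2. For $\Lambda=1,2,4,\dots$ up to $64\sqrt m$:
>    - Set $z=0$. For $\tau=Q\sigma,Q\sigma/2,\dots,2\sigma/Q^3$, replace $z$ by the point returned by Descend$(z,\tau,\Lambda)$.
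>    - Let $F$ be the value returned by Descend$(z,\theta,\Lambda)$, leaving $z$ unchanged.
>    - If $\mathrm{Size}(z)\le\theta/Q$ and $F\ge\|z\|_1-\delta\theta/2$, *accept* $z$: add every $i$ with $|z_i|>2\theta$ to $S$, and begin the next phase.
> 3. If no $z$ was accepted, stop.

### 4.2 Lazy Generation of Checks

Projecting a random sign vector onto $(V+\mathbb R^S)^\perp$ would cost order $m^2$ per check. We prepare checks in batches instead, although future deletions are unknown.

Number the requests $1,\dots,D$. Each request deletes one new index or draws one check. Put $H=\log_2D$. Give each dyadic interval $I\subseteq[D]$ an independent random sign matrix $G_I$ with $m$ columns. For $I=\{t\}$, it is a single row $\xi_t^T$. Otherwise it has $C_3H^2(|I|+L)$ rows, for a large absolute integer $C_3$.

Define matrices $\Phi_I$, which are never formed explicitly, starting from $\Phi_{[D]}=M$. Let $I$ have first half $I'$ and second half $I''$, and let $J$ be the set deleted during $I'$. Set
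$$\Phi_{I'}=\Phi_I,\qquad\Phi_{I''}=\Phi_IP,\qquad P=\mathrm{Id}-E_J(A_J^TA_J)^{-1}A_J^TA,\qquad A=G_I\Phi_I.\tag{2}$$
Here $E_J$ has columns $e_i$ for $i\in J$, and $A_J=AE_J$. If $J$ is empty, $P=\mathrm{Id}$. If the inverse does not exist, Algorithm 2 stops. A draw at time $t$ returns $g=\Phi_{\{t\}}^T\xi_t$, replaced by $0$ if $\|g\|_\infty>K$.

The implementation is recursive. On entering $I$, we hold the products $G_B\Phi_I$ for all dyadic $B\subseteq I$. We serve $I'$ using the products with $B\subseteq I'$. We then know $J$, so we multiply the products with $B\subseteq I''$ by $P$ and serve $I''$.

## 5 THEORETICAL RECOVERY ANALYSIS

Lemmas 5.1 and 5.2 concern the margin, and Lemmas 5.3 and 5.4 concern the subroutines. Lemmas 5.5–5.8 show that peeling is correct and uses few checks. We allow $\nu>0$ in the lemmas so that Appendix A can reuse them.

**Lemma 5.1.** *Let $|O|\le k$. Suppose that, after some invertible change of features, $0<\kappa_k\le\rho\,\zeta_{n-k}$ with $\rho<1$. Then $(X,O)$ has margin $(1-\rho)/(1+\rho)$.*

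*Proof.* A change of features preserves $V$. For $0\ne v\in V$, let $A$ index its $k$ entries of largest magnitude, and let $a$ be the smallest of these magnitudes. Since $\zeta_{n-k}>0$, we have $a>0$. Moreover,
$$a\|v_A\|_1\le\|v_A\|_2^2\le\rho\|v_{\bar A}\|_2^2\le\rho a\|v_{\bar A}\|_1 .$$
Hence $\|v_O\|_1\le\rho\|v_{\bar O}\|_1$, which is the claim. □

The hypothesis of [28, Theorem 5.4] is $\kappa_k/\zeta_j<(\sqrt2-1)/\sqrt\lambda$, with $k=\|u\|_0$, some level $j\le n$, and a factor $\lambda\ge1$. It gives $\zeta_{n-k}\ge\zeta_n-\kappa_k>\sqrt2\,\kappa_k$. The margin is therefore at least $3-2\sqrt2>1/6$.

**Lemma 5.2.** *Let $(X,O)$ have margin $\delta$. In $\tilde O(\mathrm{nnz}(X)+p^\omega+mp)$ operations, one can draw $m=O(p\delta^{-2}\log(2p/\delta))$ rescaled samples with the following property. With probability at least $0.97$, the $\ell_1$ norms on $V$ are preserved within a factor $1\pm\delta/20$, and the sampled instance has margin $\delta/2$.*

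*Proof.* The $\ell_1$ Lewis weights are the positive numbers satisfying $\ell_i^2=x_i^T(\sum_jx_jx_j^T/\ell_j)^{-1}x_i$. They sum to $p$. With probability $0.99$, constant-factor approximations can be found in $\tilde O(\mathrm{nnz}(X)+p^\omega)$ operations [10, 12].

We use the following result of Cohen and Peng [12, Theorem 2.3]. Let $\pi_i\ge C\ell_i\alpha^{-2}\log m$, where $m=\sum_i\pi_i$ and $C$ is a large absolute constant. Draw $m$ indices independently with probabilities $\pi_i/m$, and scale each drawn sample by $1/\pi_i$. Then, with probability at least $0.99$, the $\ell_1$ norm of every $v\in V$ is preserved within a factor $1\pm\alpha$.

Let $X'$ be $X$ with the columns in $O$ doubled. Let $\ell_i'$ be its Lewis weights and $b=\max_i\ell_i'/\ell_i$. Then $\sum_jx_j'x_j'^T/\ell_j'\succeq b^{-1}\sum_jx_jx_j^T/\ell_j$. Hence $\ell_i'^2\le4b\ell_i^2$ for all $i$, which gives $b\le4$.

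Take $\alpha=\delta/20$ and oversample by a factor of $4$. The same sample then works for both $X$ and $X'$. It preserves both $\|v\|_1$ and $\psi(v)=\|v\|_1+\|v_O\|_1$ within $1\pm\alpha$. The left side of (1) equals $3\|v\|_1-2\psi(v)$, so it changes by at most $7\alpha\|v\|_1$. The new margin is at least $(\delta-7\alpha)/(1+\alpha)\ge\delta/2$. □

From here through Lemma 5.8 we work on the sampled instance. By (1), $V\cap\mathbb R^S=\{0\}$ whenever $S\subseteq O$.

**Lemma 5.3.** *The generator serves $D$ adaptive requests in $\tilde O(D^\omega)$ operations. As long as $V\cap\mathbb R^S=\{0\}$, its outputs coincide with a sequence of checks, except with probability $mDe^{-L}$.*

*Proof.* The products held for $I$ have $\tilde O(|I|)$ rows in total, and $|J|\le|I|$. Since $m\le D$, multiplying them by $P$ in the factored form (2) costs $\tilde O(D|I|^{\omega-1})$. Each level has $D/|I|$ intervals, so the total is $\tilde O(D^\omega)$. This also covers computing $M$ and the initial products.

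Let $I$ have depth $j$, and let $S$ be the set deleted before $I$ begins. We prove by induction that

- (a) $\Phi_Iz\in z+V+\mathbb R^S$ for all $z$;
- (b) $\Phi_I$ vanishes on $V+\mathbb R^S$;
- (c) $\|\Phi_Ie_i\|_2\le(1+\frac1{2H})^j$ for all $i$.

These hold at the root and pass to first halves. For a second half, note that $G_I$ affects no output before the midpoint of $I$. It is therefore independent of $(\Phi_I,J)$.

A sign matrix with $b\ge C(d+L)/\alpha^2$ rows, divided by $\sqrt b$, preserves all Euclidean norms on a fixed $d$-dimensional subspace within $1\pm\alpha$, except with probability $e^{-L}$ [26, Theorem 4.6.1]. Apply this with $\alpha=1/(5H)$ to the $m$ subspaces $\Phi_I(\mathbb R^{J\cup\{i\}})$.

By (a) and $V\cap\mathbb R^{S\cup J}=\{0\}$, the map $\Phi_I$ is injective on $\mathbb R^J$. Thus $A_J$ has full column rank. Since $Pz-z\in\mathbb R^J$, property (a) persists. The map $P$ fixes $V+\mathbb R^S$ pointwise and vanishes on $\mathbb R^J$, so (b) persists. Finally, $APe_i$ is an orthogonal projection of $Ae_i$. Hence
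$$\|\Phi_IPe_i\|_2\le\tfrac{1+\alpha}{1-\alpha}\|\Phi_Ie_i\|_2\le\big(1+\tfrac1{2H}\big)\|\Phi_Ie_i\|_2,$$
which gives (c).

At a leaf $t$, the vector $\xi_t$ is independent of the past, including $\Phi=\Phi_{\{t\}}$. Property (b) gives $g\perp V+\mathbb R^S$. By (c), the columns of $\Phi$ have norm at most $2$. Hoeffding's inequality bounds the probability of replacing $g$ by $0$ by $2me^{-K^2/8}\le1/16$. The Paley–Zygmund inequality gives $|\langle\xi_t,\Phi z\rangle|\ge\|\Phi z\|_2/2$ with probability at least $3/16$. By (a), $\|\Phi z\|_2\ge N_S(z)$. So $g$ is a check.

We used at most $mD$ subspace embeddings. Compare with a generator that switches to exact orthogonal projectors as soon as one embedding fails. It always outputs checks, and it differs from ours with probability at most $mDe^{-L}$. □

**Lemma 5.4.** *Let $z_S=0$. Statement (i) and the upper bound in (iii) always hold. Each of the other bounds fails with probability at most $e^{-L}$ per call.*

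1. *(i) In Descend, $F\le\frac1T\sum_tf_t(x)+\delta\tau/16$ for every $x$ with $x_S=0$ and $\|x-z\|_1\le\tau$.*
2. *(ii) If $N_S(z-y)\le\tau$, then $F\ge\|\bar z\|_1+\frac\Lambda{16}N_S(\bar z-y)-\delta\tau/16$.*
3. *(iii) $N_S(z-y)\le\mathrm{Size}(z)\le2K\|z-z^*\|_1$.*

*Proof.* (i) The vector $a_t$ is a subgradient of $f_t$ at $z_t$, and $\|a_t\|_\infty\le2\Lambda K$. With at most $2m$ experts, costs in $[-1,1]$ and $\eta\le1/2$, multiplicative weights has regret at most $\eta T+\ln(2m)/\eta\le2\sqrt{LT}$ [3, Theorem 2.1]. The point $x$ is a convex combination of the experts. Therefore
$$\tfrac1T\textstyle\sum_t\big(f_t(z_t)-f_t(x)\big)\le\tfrac1T\sum_t\langle a_t,z_t-x\rangle\le4\Lambda K\tau\sqrt{L/T}\le\delta\tau/16.$$

(ii) Put $N_t=N_S(z_t-y)\le2\tau$. Let $Y_t=N_t/2$ if $|\langle g_t,z_t-y\rangle|\ge N_t/2$, and $Y_t=0$ otherwise. Then $0\le Y_t\le\tau$, and the conditional mean of $Y_t$ is at least $N_t/16$. By Azuma's inequality, except with probability $e^{-L}$,
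$$\tfrac1T\textstyle\sum_tY_t\ge\tfrac1{16T}\sum_tN_t-\tau\sqrt{2L/T}.$$
Multiply by $\Lambda$ and use the convexity of $\|\cdot\|_1$ and $N_S$.

(iii) The lower bound fails with probability at most $(7/8)^{8L}\le e^{-L}$. The upper bound follows from $\langle g,z-y\rangle=\langle g,z-z^*\rangle$. □

Call a run *successful* if none of the failures in Lemmas 5.3 and 5.4 occurs. There are at most $D$ calls, so this has probability at least $1-(m+1)De^{-L}$. Once $C_2$ is fixed, a large $C_1$ makes it at least $0.99$.

We next measure how hard a group of corruptions is to find. For $B\subseteq O$, let $R(B)$ be the least $R\ge0$ such that
$$\|(v+c)_B\|_1\le(1-\delta)\|(v+c)_{\bar O}\|_1+R\|c\|_2\qquad\text{for all }v\in V,\ c\in\mathbb R^m.\tag{3}$$
By (1), $R(B)\le\sqrt m$. A group will cost about $R(B)^2$ checks. The key fact is that disjoint groups cannot all be expensive.

**Lemma 5.5.** *If $B_1,\dots,B_q\subseteq O$ are disjoint, then $\sum_jR(B_j)^2\le4m/\delta^2$.*

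*Proof.* Discard the sets with $R(B_j)=0$, and choose $0<R_j<R(B_j)$. Some $h_j=v_j+c_j$ violates (3) for $B_j$ with the constant $R_j$. Scale it so that $\|(h_j)_{B_j}\|_1=R_j^2$. Then
$$(1-\delta)\|(h_j)_{\bar O}\|_1\le R_j^2,\qquad\|c_j\|_2\le R_j.$$
Put $s=\sum_jR_j^2$. With independent uniform signs $\chi_j$, let $h=\sum_j\chi_jh_j$ and $c=\sum_j\chi_jc_j$. Since $h-c\in V$, (1) gives
$$(1+\delta)\|h_O\|_1-(1-\delta)\|h_{\bar O}\|_1\le2\|c\|_1.$$

Jensen's inequality, conditionally on $\chi_j$, gives $\mathbb E\|h_{B_j}\|_1\ge R_j^2$. By disjointness, $\mathbb E\|h_O\|_1\ge s$. The triangle inequality gives $(1-\delta)\|h_{\bar O}\|_1\le s$. Finally, $\mathbb E\|c\|_1\le(m\,\mathbb E\|c\|_2^2)^{1/2}\le\sqrt{ms}$. Taking expectations yields $\delta s\le2\sqrt{ms}$. Now let each $R_j$ increase to $R(B_j)$. □

**Lemma 5.6.** *Let $S\subseteq O$, $B\subseteq O\setminus S$ and $z_S=0$. Then*
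$$\|z\|_1-\|z^*\|_1\ge\delta\|z-z^*\|_1-2\sqrt m\,N_S(z-y)-2\nu,\tag{4}$$
$$\|z\|_1-\|z^*\|_1\ge\tfrac\delta2\|z-z^*\|_1-2R(B)\,N_S(z-y)-2\|z^*_{\bar B}\|_1.\tag{5}$$

*Proof.* Put $h=z-z^*$ and $N=N_S(z-y)=N_S(h)$. Outside $S$ we can write $h=v+c$, with $v\in V$, $c_S=0$ and $\|c\|_2=N$. For any set $A$, the triangle inequality gives
$$\|z\|_1-\|z^*\|_1\ge\|h_{\bar A}\|_1-\|h_A\|_1-2\|z^*_{\bar A}\|_1.$$
For $A=O$, (1) gives $\|h_{\bar O}\|_1-\|h_O\|_1\ge\delta\|v\|_1-\|c\|_1\ge\delta\|h\|_1-2\|c\|_1$. This proves (4).

For $A=B$, both $B$ and $\bar O$ avoid $S$. So (3) gives $\|h_B\|_1\le(1-\delta)\|h_{\bar B}\|_1+R(B)N$. Multiplying by $1+\delta/2$ yields
$$(1+\tfrac\delta2)\|h_B\|_1\le(1-\tfrac\delta2)\|h_{\bar B}\|_1+2R(B)N,$$
which proves (5). □

Call a phase *regular* if it starts with $S\subseteq O$ and finds $\sigma>0$ with $\sigma\ge Q^4\nu$. Its *leading group* is
$$B=\{i\in O\setminus S:\ |w_i|\ge\sigma/Q^4\}.$$
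In a successful run, Lemma 5.4(iii) and (4) with $z=0$ show that every phase with $S\subseteq O$ satisfies
$$\sigma/(2K)\le\|z^*\|_1\le2\sqrt m\,\sigma+2\nu.\tag{6}$$
In a regular phase, the right side is at most $Q\sigma$.

**Lemma 5.7.** *In a successful run, a regular phase accepts at some $\Lambda\le\max\{1,64R(B)\}$. It deletes at least one index, and only indices in $O$. The next phase has scale at most $\sigma/2$.*

*Proof.* *An accepted point satisfies $\|z-z^*\|_1\le\theta$.* Acceptance gives $N:=N_S(z-y)\le\theta/Q$. Suppose that $E=\|z-z^*\|_1>\theta$, and put $x=z+(\theta/E)(z^*-z)$. Convexity and (4) give
$$\|x\|_1\le\|z\|_1-\delta\theta+2\sqrt mN+2\nu.$$
Every check satisfies $|\langle g,x-y\rangle|\le|\langle g,z-y\rangle|\le\|g\|_2N\le K\sqrt mN$. Since $\Lambda\le64\sqrt m$, Lemma 5.4(i) gives
$$F\le\|z\|_1-\delta\theta+66KmN+2\nu+\delta\theta/16.$$
Here $66KmN\le0.066\,\delta\theta$ and $2\nu\le0.002\,\delta\theta$. Thus $F<\|z\|_1-\delta\theta/2$, contradicting acceptance.

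*Every trial with $\Lambda\ge32R(B)$ accepts.* By the definition of $B$,
$$b:=\|z^*_{\bar B}\|_1\le m\sigma/Q^4+\nu\le\delta\sigma/(500Q^3).$$
We claim that $\|z-z^*\|_1\le\tau$ before each call in the loop over $\tau$. This holds at the start by (6). If it holds before a call, then Lemma 5.4(i) applies with $x=z^*$, for which $f_t(z^*)=\|z^*\|_1$. Part (ii) applies as well. Together they give
$$\|\bar z\|_1+2R(B)N_S(\bar z-y)\le\|z^*\|_1+\delta\tau/8.$$
By (5), $\|\bar z-z^*\|_1\le\tau/4+4b/\delta\le\tau/2$, which proves the claim.

The loop therefore ends with $\|z-z^*\|_1\le\sigma/Q^3$. Hence $\mathrm{Size}(z)\le2K\sigma/Q^3\le\theta/Q$. For the call with radius $\theta$, Lemma 5.4(ii) and (5) give
$$F\ge\|z^*\|_1-2b-\delta\theta/16\ge\|z\|_1-\sigma/Q^3-2b-\delta\theta/16\ge\|z\|_1-\delta\theta/2.$$
So $z$ is accepted. Since $R(B)\le\sqrt m$, the list of penalties contains such a $\Lambda$ with $\Lambda\le\max\{1,64R(B)\}$.

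*The deletions.* If $i\notin O$, then $|z_i|\le\nu+\theta\le2\theta$, so $i$ is kept. Every kept index has $|w_i|\le3\theta$. After the deletions, $2K\|z^*\|_1\le6Km\theta\le\sigma/2$. This bounds the next scale. It would contradict (6) if nothing had been deleted. □

**Lemma 5.8.** *In a successful run, the phases before the first non-regular one make $O(mL^4/\delta^4)$ requests in total.*

*Proof.* By Lemma 5.7, there are at most $m$ such phases. Let $\sigma_j$ and $B_j$ be their scales and leading groups. We have $K^2=O(L)$ and $\log Q=O(L)$. Summing over the doubling penalties, phase $j$ uses $O\big((1+R(B_j)^2)L^3/\delta^2\big)$ checks.

If $i\in B_j$, then $\sigma_j/Q^4\le|w_i|\le Q\sigma_j$. Since the scales at least halve, $B_j$ and $B_{j'}$ are disjoint when $|j-j'|>5\log_2Q$. The groups thus split into $O(L)$ families of disjoint sets. Lemma 5.5 gives $\sum_jR(B_j)^2=O(mL/\delta^2)$. Adding at most $m$ deletions proves the bound. □

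The implied constant does not depend on $C_1$ or $C_2$. We fix $C_2$ so that $D$ covers these requests and one more call of Size. The budget then interrupts none of these phases.

**Theorem 5.9.** *Let $y=X^T\beta^*+u$ with $\mathrm{supp}(u)\subseteq O$, and let $(X,O)$ have margin $\delta$. With probability at least $0.9$, RCCP returns $\beta^*$ exactly. It reads $O(p\delta^{-2}\log(2p/\delta))$ responses and uses*
$$\tilde O\big(\mathrm{nnz}(X)+(p/\delta^6)^\omega\big)$$
*operations. In particular, under the hypothesis of [28, Theorem 5.4], it needs no input besides $X$ and $y$ and uses $\tilde O(\mathrm{nnz}(X)+p^\omega)$ operations.*

*Proof.* With probability at least $0.96$, the conclusion of Lemma 5.2 holds and the run of Algorithm 2, with margin parameter $\delta/2$, is successful. Here $\nu=0$. By induction with Lemma 5.7, we always have $S\subseteq O$, and every phase with $\sigma>0$ is regular. By Lemma 5.8, the algorithm reaches a phase with $\sigma=0$ within its budget.

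Then (6) gives $z^*=0$, so every remaining sample is uncorrupted. The sampled design has rank $p$, and $V\cap\mathbb R^S=\{0\}$. The final least-squares problem therefore has the unique solution $\beta^*$.

The generator costs $\tilde O(D^\omega)$, where $D=\tilde O(p/\delta^6)$. Algorithms 1 and 2 add $O(m)$ operations per request, and the final fit costs $O(m^\omega)$. Lemma 5.2 accounts for the rest. The last assertion follows by taking $\delta=1/6$. □

By (1), $\beta^*$ is the unique minimizer of $\|y-X^T\beta\|_1$. Keeping the best of $j$ independent runs under this loss reduces the failure probability to $10^{-j}$. If $\delta$ is unknown, one can try $\delta=1,\frac12,\frac14,\dots$ and keep the best output so far. With probability $0.9$, it equals $\beta^*$ from the stated time onward. One further pass computes $u=y-X^T\beta^*$ and hence the entire uncorrupted set.

For Gaussian $X$ and a fixed $\gamma<0.239$, with high probability all sets of at most $\gamma n$ samples have a margin depending only on $\gamma$, once $n\ge C_\gamma p$ [16, 18]. Theorem 5.9 thus applies throughout this range.

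## 6 A LOWER BOUND FOR REWEIGHTING METHODS

A *reweighting method* is a deterministic procedure that sees $y$ and accesses $X$ only in the following way. In round $t$, it chooses a nonnegative diagonal matrix $W_t$. It receives a minimizer $\beta^t$ of $\|W_t^{1/2}(y-X^T\beta)\|_2$ and the residual $r_t=y-X^T\beta^t$. If the minimizer is not unique, any one may be returned. RHCT, its adaptive variant RACT, fully corrective hard thresholding [4] and the method of [23] all have this form.

**Theorem 6.1.** *Let $0<\rho\le1/2$, $p\ge2$ and $k=3p^2$. For every reweighting method there are a noiseless instance with $n=O(p^3/\rho)$ and valid answers such that*
$$\|\beta^t-\beta^*\|_2\ge(\rho/100)^t\qquad\text{for all }1\le t<p.$$
*The instance has $\|u\|_0\le k$, $\|u\|_2\le1$ and $\kappa_k\le\rho\,\zeta_{n-k}$. The singular values of $X$ lie in $[0.7,1.3]$.*

*Proof.* Put $a=\sqrt{\rho/50}\le0.1$ and $c=a^2/2=\rho/100$. Split the samples into $p$ blocks of size $N=\lceil2k/a^2\rceil$. Let $y=q_1=d_1$ be the normalized indicator of the first block. We construct the rows $f_1,\dots,f_p$ of $X$ as the method runs.

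In round $t<p$, let $J_t$ index the $3p$ largest weights in $W_t$. Let $\mathcal C_t$ consist of the $2t$ vectors
$$W_ty,\qquad W_tq_t,\qquad W_tf_j\ \ (j<t),\qquad W_jr_j\ \ (j<t).$$
Choose a unit vector $s_t\in\mathbb R^{J_t}$ orthogonal to $\mathcal C_t$ and to $s_1,\dots,s_{t-1}$. This is possible because there are fewer than $3p$ constraints.

Next consider the vectors with entries in $[-1,1]$ that are supported on block $t+1$ minus $J_t$ and are orthogonal to $\mathcal C_t$. A vertex of this polytope has at least $N-5p\ge N/2$ entries equal to $\pm1$. Normalize it to a unit vector $d_{t+1}$. Then $\|d_{t+1}\|_\infty^2\le2/N$.

Write $\langle\cdot,\cdot\rangle_t$ for the bilinear form of $W_t$, and define
$$q_{t+1}=d_{t+1}+as_t,\qquad f_t=q_t+\alpha_ts_t-cq_{t+1}.$$
We have
$$\langle q_{t+1},f_t\rangle_t=(a\alpha_t-ca^2)\langle s_t,s_t\rangle_t-c\langle d_{t+1},d_{t+1}\rangle_t.$$
The choice of $J_t$ gives $\langle d_{t+1},d_{t+1}\rangle_t\le\langle s_t,s_t\rangle_t$. So we can choose $\alpha_t\in[0,a]$ to make this expression zero. Answer with a weighted fit on $f_1,\dots,f_t$, padded with zeros. After round $p-1$, set $f_p=q_p$.

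These answers are valid for the final $X$. The vector $W_tr_t$ is orthogonal to $f_1,\dots,f_t$ by optimality. It is orthogonal to $q_{t+1}$ because $r_t\in\mathrm{span}(y,f_1,\dots,f_t)$. It is orthogonal to $s_j$ and $d_{j+1}$ for $j>t$ by construction. Hence it is orthogonal to every row of $X$.

Unrolling $q_t=f_t-\alpha_ts_t+cq_{t+1}$ gives $y=X^T\beta^*+u$, where
$$\beta_j^*=c^{j-1},\qquad u=-\textstyle\sum_{j<p}c^{j-1}\alpha_js_j.$$
The bounds on $u$ follow. Since $\beta^t_{t+1}=0$, the error in round $t$ is at least $c^t$.

Finally, $f_j-d_j=as_{j-1}+(\alpha_j-ca)s_j-cd_{j+1}$, with undefined terms omitted. The families $(s_j)$ and $(d_j)$ are each orthonormal. Thus $X^T$ is within $3a$ of $[d_1,\dots,d_p]$ in operator norm, which bounds its singular values. Any $k$ rows of $[d_1,\dots,d_p]$ have operator norm at most $\sqrt{2k/N}\le a$. Therefore $\kappa_k\le16a^2$ and $\zeta_{n-k}\ge(1-3a)^2-16a^2\ge0.33$. Their ratio is at most $50a^2=\rho$. □

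So the fits of a reweighting method need $\Omega\big(\min\{p,\log(1/\epsilon)/\log(100/\rho)\}\big)$ rounds to reach accuracy $\epsilon$, and at least $p$ rounds to become exact. The same instances have margin at least $1/3$ by Lemma 5.1, so RCCP solves them in least-squares time.

## 7 CONCLUSION

Under a constant null-space margin, adversarially corrupted responses raise the best known arithmetic cost of exact regression by only logarithmic factors. The number of scales in the corruption does not matter, because all scales share one nearly linear budget of checks. Reweighting alone cannot achieve this.

The result is theoretical, and we report no experiments. RCCP is randomized, its constants and its dependence on $\delta$ are large, and the analysis assumes exact arithmetic. A deterministic algorithm with the same cost and a finite-precision analysis remain open.

## APPENDIX

## A ADDITIONAL THEORETICAL ANALYSIS

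With dense noise, late phases may delete clean samples. We replace the final fit of RCCP by the selection and refinement steps in the following proof. They do not use the noise level.

**Theorem A.1.** *Let $y=X^T\beta^*+u+\varepsilon$ with $\mathrm{supp}(u)\subseteq O$, and let $(X,O)$ have margin $\delta$. Within the bounds of Theorem 5.9, one can compute $\hat\beta$ such that $\|X^T(\hat\beta-\beta^*)\|_1=O(\|\varepsilon\|_1/\delta)$ with probability at least $0.9$.*

*Proof.* Sample as in Lemma 5.2. Then $\mathbb E\nu\le\|\varepsilon\|_1$, so $\nu\le50\|\varepsilon\|_1$ with probability at least $0.98$. Sampling preserves norms on $V$. It therefore suffices to achieve error $6\nu/\delta$ on the sampled instance, whose margin we again call $\delta$.

For a residual $r\in y+V$, put $E(r)=\|r-w\|_1$ and $\Gamma(r)=\|r\|_1-\|w\|_1$. By (4) with $S=\emptyset$,
$$\delta E(r)-2\nu\le\Gamma(r)\le E(r).\tag{7}$$
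Call $r$ *good* if $\Gamma(r)\le4\nu$. A good residual has $E(r)\le6\nu/\delta$, so our goal is to find one.

*Selection.* Run Algorithm 2 and list the deleted indices in order. In a successful run, the first non-regular phase starts from a prefix $S^\circ\subseteq O$ of this list. By (6), it has $\|z^*\|_1\le Q^5\nu$.

Let $v\in V$ be the error of the fitted values obtained by least squares outside $S^\circ$. Outside $S^\circ$, $v$ is an orthogonal projection of $z^*$. Hence $\|v\|_1\le\|v_{\bar O}\|_1/\delta\le\sqrt m\,Q^5\nu/\delta\le Q^6\nu$.

We do not know $S^\circ$, so we compute the fits for all prefixes $S$ with $M_{SS}$ nonsingular. These include $S^\circ$. Find the longest such prefix $S^+$ by binary search, and compute the Cholesky factorization $M_{S^+S^+}=CC^T$. For a prefix $S$, the fitted values are $(\mathrm{Id}-M)(y-a)$, where $a\in\mathbb R^S$ and $a_S=M_{SS}^{-1}(My)_S$. This vector is obtained by zeroing all but the first $|S|$ entries of $C^{-1}(My)_{S^+}$ and applying $C^{-T}$. All the fits therefore cost $\tilde O(m^\omega)$ together.

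Let $r_0$ be the residual of least $\ell_1$ norm among these fits. Then $\Gamma(r_0)\le Q^6\nu$. From now on we replace a residual only by one of smaller norm, so (7) gives $E\le Q^7\nu$ throughout. If $r_0$ is good, the output is good. Assume that it is not.

*One refinement step.* Use fresh checks with $S=\emptyset$. Given $r$ and $\tau$, let $\bar z$ be the point returned by Descend$(r,\tau,16\sqrt m)$. Put $r'=\bar z-M(\bar z-y)\in y+V$. By Lemma 5.4, every $x\in y+V$ with $\|x-r\|_1\le\tau$ satisfies
$$\|r'\|_1\le\|\bar z\|_1+\sqrt m\,N_\emptyset(\bar z-y)\le\|x\|_1+\delta\tau/8.$$
Say that $\tau$ *passes* if $\|r'\|_1\le\|r\|_1-\delta\tau/4$.

Suppose that $r$ is not good. Then $E(r)>4\nu$, and (7) gives $\Gamma(r)\ge\delta E(r)/2$. Taking $x$ at distance $\tau$ from $r$ on the segment to $w$ shows that every $\tau\le E(r)$ passes. Conversely, (7) bounds any decrease by $E(r)+2\nu\le2E(r)$. So a passing $\tau$ is at most $8E(r)/\delta$.

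*Finding the scale.* Write $E_0=E(r_0)$. By (1), $E_0/4\le\|(r_0)_{\bar O}\|_1\le5E_0/4$. So one of the numbers $|r_{0,i}|/2$ lies in $[E_0/(8m),E_0]$. Sort their distinct nonzero values. The smallest passes at $r_0$. Binary search finds a passing value $\tau_0$ whose successor fails or does not exist. Then $E_0/(8m)\le\tau_0\le8E_0/\delta$, and hence $\nu/Q\le\tau_0\le Q^8\nu$.

*Refinement.* In one sweep, apply the step to the current $r$ with every $\tau=2^j\tau_0$ for $|j|\le8\log_2Q$, and keep the residual of least norm. If $r$ is not good, then $\nu\le E(r)\le Q^7\nu$, so one of these radii lies in $[E(r)/2,E(r)]$. The sweep therefore multiplies $\Gamma$ by at most $1-\delta/8$. After $\lceil48\delta^{-1}\ln Q\rceil$ sweeps, the residual is good. Return the solution of $X^T\hat\beta=y-r$.

The added steps use $O(mL^4/\delta^3)=O(D)$ checks. For large $C_1$, they fail with probability at most $0.01$. The total failure probability is at most $0.07$. □

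Under the hypothesis of Lemma 5.1, its proof also gives $ka^2\le\|v_{\bar A}\|_2^2\le a\|v\|_1$. Hence $\|X^T\beta\|_1\ge\sqrt{k\zeta_{n-k}}\,\|\beta\|_2$ in the corresponding features. When $k$ and $\zeta_{n-k}$ are proportional to $n$ and $\delta$ is constant, Theorem A.1 yields $\|\hat\beta-\beta^*\|_2=O(\|\varepsilon\|_2/\sqrt n)$. This is the error in [28, Theorem A.1], without its additive term $\epsilon$.
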